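# A short convergence proof for the proximal heavy ball inexact line-search algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Bonettini, Prato and Rebegoldi for Phila, an inertial, inexact, variable metric proximal-gradient method with line-search. The objective $f$ is the sum of a proper, lower semicontinuous, convex function and a smooth function with Lipschitz continuous gradient. If $f(x)+\rho^2/2$ is a Kurdyka–Łojasiewicz function and the iterates have a limit point, then they have finite length and converge to a stationary point. The proof bounds every error in terms of the decrease of the merit function over two iterations, after which the Kurdyka–Łojasiewicz inequality telescopes directly. No abstract convergence theorem is used.

**Keywords** Forward–backward methods · Inertial methods · Line-search · Kurdyka–Łojasiewicz inequality

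## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

in which $f_0$ is smooth but possibly nonconvex, and $f_1$ is convex but possibly nonsmooth. To solve it, Bonettini, Prato and Rebegoldi [6] introduced the algorithm Phila, built on the iteration

$$\tilde y^{(k)}\approx\operatorname{prox}^{D_k}_{\alpha_kf_1}\!\big(x^{(k)}-\alpha_kD_k^{-1}\nabla f_0(x^{(k)})+\beta_k(x^{(k)}-x^{(k-1)})\big),\tag{2a}$$

$$x^{(k+1)}=x^{(k)}+\lambda_k(\tilde y^{(k)}-x^{(k)}).\tag{2b}$$

A line-search on $\lambda_k$ forces a merit value $\Phi_k$ to decrease, so that $\alpha_k,\beta_k,D_k$ need only stay in fixed compact sets. Their main result [6, Theorem 13] holds under the standard assumptions recalled in Sect. 4. It states that bounded iterates converge to a stationary point whenever

$$\mathcal F(x,\rho)=f(x)+\tfrac12\rho^2\tag{3}$$

is a Kurdyka–Łojasiewicz (KL) function.

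The proof in [6] imports three lemmas from [4] and adds a lemma on the line-search. Four propositions then serve to verify the five hypotheses of an abstract theorem [4, Theorem 5]. That theorem in turn requires a study of the set of limit points, the uniformized KL property [3, Lemma 6], and the summation of a recursive inequality with delayed terms.

**Contribution.** We prove the theorem from two textbook facts about subdifferentials. The argument rests on two observations.

First, $f$ differs from the convex model minimized in (2a) by a smooth function. A single bound on the gradient of this difference controls the line-search, a subgradient at the exact proximal point, and the value of $f$ at that point.

Second, we measure progress by $e_k=(\Phi_{k-1}-\Phi_{k+1})^{1/2}$. At the exact proximal point, a value of $\rho$ of order $e_k$ is enough to raise $\mathcal F$ to at least the *earlier* merit value $\Phi_{k-1}$, whereas [4, 6] compare $\mathcal F$ with $\Phi_{k+1}$. The KL inequality then bounds $e_k$ itself by a telescoping difference, and no recursion arises.

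The KL inequality is needed at one point only, and the existence of a limit point replaces the boundedness assumptions of [6]. The same proof also covers the plain update (2b), without the final comparison step of Phila (Remark 7).

**Related work.** The closest analyses are [4, 6]. The idea of evaluating (3) at the exact proximal point, which is never computed, comes from [5]. The merit function is modelled on that of iPiano [9], and our Lemma 4 is the Armijo argument of [6, Lemma 12] in condensed form. Recent relatives of Phila [10, 11] are also analyzed through abstract schemes, and they retain a comparison step for that purpose.

Several other ingredients have precedents. Two-sided model estimates are used in [7] to find nearly stationary points close to the iterates. Square roots of merit decreases, and windows of several iterations, appear in KL analyses of nonmonotone methods [8, 12]. The framework of [14] ties the accuracy of approximate subgradients to the merit decrease; it relies on a Brøndsted–Rockafellar argument and on the uniformized KL property. Our last step, which telescopes and traps the iterates near a limit point, is the classical argument of Łojasiewicz, adapted to sequences in [1, 2]. What we add is the direct reduction of Phila to that argument through the choice of $e_k$ and $\rho$, which we have not seen elsewhere.

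**Paper organization.** Section 2 collects the definitions and Sect. 3 recalls the algorithm. The entire proof is in Sect. 4, where the main result is Theorem 5. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $\mu\ge1$, the set $\mathcal M_\mu$ consists of the symmetric $n\times n$ matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=\langle x,Dx\rangle$ for $D\in\mathcal M_\mu$. A limit point of a sequence is the limit of one of its subsequences.

### 2.2 Subdifferential calculus and KL functions

The symbol $\partial$ denotes the limiting subdifferential [13, Definition 8.3], and $x$ is *stationary* for $f$ if $0\in\partial f(x)$. Let $\phi$ be proper and convex, and let $\psi$ be continuously differentiable near $x\in\operatorname{dom}(\phi)$. The only results we quote are [13, Proposition 8.12 and Exercise 8.8(c)]:

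$$\partial\phi(x)=\{w:\ \phi(y)\ge\phi(x)+\langle w,y-x\rangle\ \ \forall y\},\qquad \partial(\psi+\phi)(x)=\nabla\psi(x)+\partial\phi(x).\tag{4}$$

For the function (3) they give $\partial\mathcal F(x,\rho)=\partial f(x)\times\{\rho\}$.

**Definition 1** [3, Definition 3] A proper, lower semicontinuous function $F$ is a *KL function* if every $z^*$ with $\partial F(z^*)\neq\emptyset$ has the following property. There are $\nu>0$, a neighbourhood $U$ of $z^*$, and a continuous concave function $\xi:[0,\nu)\to[0,\infty)$, with $\xi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that

$$\xi'\big(F(z)-F(z^*)\big)\operatorname{dist}(0,\partial F(z))\ge1$$

whenever $z\in U$ and $0<F(z)-F(z^*)<\nu$.

## 3 The algorithm

Given $x^{(k)}\in\operatorname{dom}(f_1)$, Phila works with the strongly convex model

$$
\begin{aligned}
h^{(k)}(y)={}&\Big\langle\nabla f_0(x^{(k)})-\frac{\beta_k}{\alpha_k}D_k(x^{(k)}-x^{(k-1)}),\,y-x^{(k)}\Big\rangle\\
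&+\frac1{2\alpha_k}\|y-x^{(k)}\|_{D_k}^2+f_1(y)-f_1(x^{(k)}).
\end{aligned}
$$

Its minimizer $\hat y^{(k)}$ is the exact proximal point in (2a). The merit function and its values along the iterates are

$$\Phi(x,s)=f(x)+\frac\gamma2\|x-s\|^2,\qquad \Phi_k=\Phi(x^{(k)},x^{(k-1)}).$$

In this notation [6, Algorithm 1] reads as follows, with Step 2 a rearrangement of the criterion [6, (10)].

---

**Algorithm 1** Phila

Fix $x^{(-1)}=x^{(0)}\in\operatorname{dom}(f_1)$, $\delta,\sigma\in(0,1)$, $\gamma>0$, $0<\alpha_{\min}\le\alpha_{\max}$, $\beta_{\max}>0$, $\mu\ge1$ and $\tau\ge0$. For $k=0,1,\dots$:

1. Pick any $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, $\beta_k\in[0,\beta_{\max}]$ and $D_k\in\mathcal M_\mu$.
2. Find $\tilde y^{(k)}$ with $(1+\frac\tau2)\,h^{(k)}(\tilde y^{(k)})\le h^{(k)}(\hat y^{(k)})$.
3. Let $\Delta_k=h^{(k)}(\tilde y^{(k)})$.
4. Let $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.
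5. Try $\lambda=1,\delta,\delta^2,\dots$ until
$$\min\big\{\Phi(x^{(k)}+\lambda d^{(k)},x^{(k)}),\ \Phi(\tilde y^{(k)},x^{(k)})\big\}\le\Phi_k+\sigma\lambda\Delta_k.$$
6. Call the accepted value $\lambda_k$.
7. Let $x^{(k+1)}$ be whichever of $x^{(k)}+\lambda_kd^{(k)}$ and $\tilde y^{(k)}$ gives the smaller value of $\Phi(\cdot,x^{(k)})$, taking $\tilde y^{(k)}$ in case of a tie.

---

Since $h^{(k)}(\hat y^{(k)})\le h^{(k)}(x^{(k)})=0$, the point $\hat y^{(k)}$ is admissible in Step 2, and every admissible choice satisfies

$$\big(1+\tfrac\tau2\big)\Delta_k\le h^{(k)}(\hat y^{(k)})\le\Delta_k\le0.\tag{5}$$

In particular $\tilde y^{(k)}\in\operatorname{dom}(f_1)$. The new iterate lies on the segment from $x^{(k)}$ to $\tilde y^{(k)}$, so it stays in $\operatorname{dom}(f_1)$. For the same reason, the step lengths $s_k=\|x^{(k)}-x^{(k-1)}\|$ satisfy

$$s_{k+1}\le\|d^{(k)}\|.\tag{6}$$

## 4 Convergence analysis

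Throughout this section we make the first three assumptions of [6].

- **[A1]** $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- **[A2]** $f_0:\mathbb R^n\to\mathbb R$ is of class $C^1$ on an open set containing $\overline{\operatorname{dom}(f_1)}$.
- **[A3]** $\nabla f_0$ is $L$-Lipschitz continuous on $\operatorname{dom}(f_1)$.

The fourth assumption of [6], that $f$ is bounded from below, will not be needed.

We begin by comparing the objective with its model. Write

$$f=f(x^{(k)})+h^{(k)}+g^{(k)},\tag{7}$$

where $g^{(k)}$ is $f_0-f_0(x^{(k)})$ minus the linear and quadratic terms of $h^{(k)}$.

**Lemma 2** *Let $M=L+\mu(1+\beta_{\max})/\alpha_{\min}$. If $y\in\operatorname{dom}(f_1)$ and $t=\|y-x^{(k)}\|$, then*

$$\|\nabla g^{(k)}(y)\|\le M(t+s_k),\qquad |g^{(k)}(y)|\le M(t+s_k)\,t.$$

*Proof* The first bound follows from [A3] and the formula

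$$\nabla g^{(k)}(y)=\nabla f_0(y)-\nabla f_0(x^{(k)})+\frac{\beta_k}{\alpha_k}D_k(x^{(k)}-x^{(k-1)})-\frac1{\alpha_k}D_k(y-x^{(k)}).$$

Since $g^{(k)}(x^{(k)})=0$, the second follows by the mean value theorem on the segment $[x^{(k)},y]\subset\operatorname{dom}(f_1)$. □

**Lemma 3** *Let $c=4(2+\tau)\mu\alpha_{\max}$. Then $\|d^{(k)}\|^2\le c|\Delta_k|$ and $\|\hat y^{(k)}-x^{(k)}\|^2\le c|\Delta_k|$.*

*Proof* Let $y$ be $\tilde y^{(k)}$ or $\hat y^{(k)}$, so that $h^{(k)}(y)\le0=h^{(k)}(x^{(k)})$. By (5), the minimality of $\hat y^{(k)}$ and strong convexity,

$$\big(1+\tfrac\tau2\big)\Delta_k\le h^{(k)}\Big(\frac{x^{(k)}+y}2\Big)\le\frac{h^{(k)}(y)}2-\frac{\|y-x^{(k)}\|_{D_k}^2}{8\alpha_k}\le-\frac{\|y-x^{(k)}\|^2}{8\mu\alpha_{\max}}.\qquad\square$$

**Lemma 4** *The line-search terminates, and there is $a>0$ such that*

$$a|\Delta_k|\le\Phi_k-\Phi_{k+1}\qquad\forall k\ge0.\tag{8}$$

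*Proof* Let $\lambda\in(0,1]$ and $t=\lambda\|d^{(k)}\|$. Convexity gives $h^{(k)}(x^{(k)}+\lambda d^{(k)})\le\lambda\Delta_k$. With $\kappa=c(M+\gamma)^2/(2\gamma)$, we obtain

$$
\begin{aligned}
\Phi(x^{(k)}+\lambda d^{(k)},x^{(k)})&\le f(x^{(k)})+\lambda\Delta_k+M(t+s_k)t+\frac\gamma2t^2\\
&\le\Phi_k+\lambda\Delta_k+\frac{(M+\gamma)^2}{2\gamma}\,t^2\\
&\le\Phi_k+(1-\kappa\lambda)\lambda\Delta_k.
\end{aligned}
$$

The first line uses (7) and Lemma 2, the second uses $Ms_kt\le\frac\gamma2s_k^2+\frac{M^2}{2\gamma}t^2$, and the third uses Lemma 3. Hence every trial value $\lambda\le(1-\sigma)/\kappa$ passes the test, and $\lambda_k\ge\lambda_{\min}:=\min\{1,\delta(1-\sigma)/\kappa\}$. Steps 5–7 give $\Phi_{k+1}\le\Phi_k+\sigma\lambda_k\Delta_k$, so (8) holds with $a=\sigma\lambda_{\min}$. □

We can now state the main result. It contains [6, Theorem 13], since every bounded sequence has a limit point.

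**Theorem 5** *Let [A1]–[A3] hold, and let $\mathcal F$ in (3) be a KL function. If the sequence $\{x^{(k)}\}$ generated by Algorithm 1 has a limit point $x^*$, then $x^*$ is stationary for $f$, the whole sequence converges to $x^*$, and $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$.*

To prove it we define, for $k\ge1$,

$$e_k=\sqrt{\Phi_{k-1}-\Phi_{k+1}},\qquad \rho_k=\sqrt{2\,|\Phi_{k-1}-f(\hat y^{(k)})|},\qquad v^{(k)}=\nabla g^{(k)}(\hat y^{(k)}).$$

Then

$$\mathcal F(\hat y^{(k)},\rho_k)\ge\Phi_{k-1}\qquad\text{and}\qquad v^{(k)}\in\partial f(\hat y^{(k)}).\tag{9}$$

The inequality holds by the choice of $\rho_k$. The inclusion follows from (4) and (7), because $0\in\partial h^{(k)}(\hat y^{(k)})$.

**Proposition 6** *There is $C>0$ such that*

$$\max\big\{s_{k+1},\ \|\hat y^{(k)}-x^{(k)}\|,\ \|(v^{(k)},\rho_k)\|\big\}\le Ce_k\qquad\forall k\ge1.$$

*Proof* All implied constants below are independent of $k$. By (8), $|\Delta_{k-1}|+|\Delta_k|\le e_k^2/a$. Lemma 3 and (6) then show that $s_k$, $s_{k+1}$ and $\|\hat y^{(k)}-x^{(k)}\|$ are at most $\sqrt{c/a}\,e_k$. Hence Lemma 2 gives $\|v^{(k)}\|=O(e_k)$ and $|g^{(k)}(\hat y^{(k)})|=O(e_k^2)$, while (5) gives $|h^{(k)}(\hat y^{(k)})|=O(e_k^2)$. Finally, by (7),

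$$f(\hat y^{(k)})-\Phi_{k-1}=h^{(k)}(\hat y^{(k)})+g^{(k)}(\hat y^{(k)})-\frac\gamma2s_k^2-(\Phi_{k-1}-\Phi_k).$$

Since $0\le\Phi_{k-1}-\Phi_k\le e_k^2$, all four terms are $O(e_k^2)$, and so $\rho_k=O(e_k)$. □

*Proof of Theorem 5* **(i) Stationarity.** Let $x^{(k_j)}\to x^*$. The values $\Phi_k$ are nonincreasing and satisfy $\Phi_k\ge f(x^{(k)})$, and $f$ is lower semicontinuous by [A1]–[A2]. Thus $\Phi_k$ decreases to a limit $\Phi^*\ge f(x^*)>-\infty$. In particular $x^*\in\operatorname{dom}(f_1)$ and $e_k\to0$. Proposition 6 and the definition of $\rho_k$ now yield

$$\hat y^{(k)}-x^{(k)}\to0,\qquad v^{(k)}\to0,\qquad\rho_k\to0,\qquad f(\hat y^{(k)})\to\Phi^*.\tag{10}$$

By (4) and (9), for every $y\in\mathbb R^n$,

$$f_1(y)\ge f(\hat y^{(k)})-f_0(\hat y^{(k)})+\langle v^{(k)}-\nabla f_0(\hat y^{(k)}),\,y-\hat y^{(k)}\rangle.$$

Passing to the limit along $k_j$, we get

$$f_1(y)\ge\Phi^*-f_0(x^*)-\langle\nabla f_0(x^*),y-x^*\rangle.$$

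The choice $y=x^*$ gives $f(x^*)\ge\Phi^*$, so $f(x^*)=\Phi^*$. The last display then says that $-\nabla f_0(x^*)\in\partial f_1(x^*)$. Hence $x^*$ is stationary.

**(ii) A telescoping bound.** Since $0\in\partial\mathcal F(x^*,0)$, Definition 1 provides $\nu$, $U$ and $\xi$ for $\mathcal F$ at $(x^*,0)$, where $\mathcal F(x^*,0)=\Phi^*$. Put

$$r_k=\Phi_k-\Phi^*,\qquad R_k=\mathcal F(\hat y^{(k)},\rho_k)-\Phi^*.$$

By (9) and (10), $0\le r_{k-1}\le R_k\to0$. Using (10) again, choose $\varepsilon>0$ and $k_0\ge1$ so that, for all $k\ge k_0$, we have $R_k<\nu$, and $\|x^{(k)}-x^*\|<\varepsilon$ implies $(\hat y^{(k)},\rho_k)\in U$.

Let $k\ge k_0$ with $\|x^{(k)}-x^*\|<\varepsilon$. If $e_k>0$, then $0<r_{k-1}\le R_k<\nu$. As $\xi'$ is nonincreasing, the KL inequality and Proposition 6 give

$$1\le\xi'(R_k)\,\|(v^{(k)},\rho_k)\|\le C\,\xi'(r_{k-1})\,e_k.$$

Multiply by $e_k$, and use $e_k^2=r_{k-1}-r_{k+1}$ and the concavity of $\xi$:

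$$e_k\le C\,\xi'(r_{k-1})(r_{k-1}-r_{k+1})\le C\big(\xi(r_{k-1})-\xi(r_{k+1})\big).$$

The inequality between the outer terms also holds if $e_k=0$, since both then vanish. For $k\ge k_0$ set $b_k=C^2\big(\xi(r_{k-1})+\xi(r_k)\big)$, so that $0\le b_k\to0$. Because $s_{k+1}\le Ce_k$, we have shown that

$$\|x^{(k+1)}-x^{(k)}\|\le b_k-b_{k+1}\qquad\text{whenever } k\ge k_0\text{ and }\|x^{(k)}-x^*\|<\varepsilon.\tag{11}$$

**(iii) Convergence.** For $k\ge k_0$ let $T_k=\|x^{(k)}-x^*\|+b_k$. By (11) and the triangle inequality, $T_k<\varepsilon$ implies $T_{k+1}\le T_k$. Since $T_{k_j}\to0$, the sequence $T_k$ is eventually smaller than $\varepsilon$ and nonincreasing, and its limit is $0$. Therefore $x^{(k)}\to x^*$. Inequality (11) now applies to all large $k$, and summing it gives the finite length. □

**Remark 7** (The comparison step) The proof of [6, Proposition 16] starts from the inequality $\Phi_{k+1}\le\Phi(\tilde y^{(k)},x^{(k)})$, which Step 7 guarantees. We never use it, since Steps 5–7 enter only through (6) and (8). Suppose that the second entry of the minimum in Step 5 is deleted and Step 7 is replaced by (2b). Then (6) still holds. So does Lemma 4, whose proof estimates only the first entry. Theorem 5 is therefore valid for this variant under the same assumptions.

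## 5 Conclusions and future work

Under [A1]–[A3], the KL property of $\mathcal F$ and the existence of a limit point, the convergence of Phila reduces to the classical telescoping argument. Inertia, inexactness and the variable metric are all absorbed in Proposition 6. It would be natural to ask whether a longer window of iterations simplifies the analysis of the block-coordinate method of [11] in the same way; we have not pursued this.
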